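# Low-Pass Filters Are Slow on Sparse Random Graphs: A Sharp Depth Bound for Filter-Then-Classify Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

NT and Maehara explain graph neural networks as low-pass denoisers, and propose to filter the features first and classify them afterwards. They obtain accuracy $\tilde O(\sqrt\epsilon)$ for features of frequency at most $\epsilon$ after $O(\log(1/\epsilon))$ propagation steps, under a hypothesis motivated by Erdős–Rényi graphs. We determine how much any choice of filter can achieve on these graphs at constant mean degree. At a typical vertex, the best filter of degree $k$ multiplies the noise variance by $\exp(-\Theta(\sqrt k))$. The lower bound holds even if the filter is designed for that vertex, and even if an arbitrary nonlinear model reads all the propagated features. The depth needed for mean squared error $\eta$ is therefore of order $\log^2(1/\eta)$. This lies strictly between the $\log^3(1/\eta)$ needed by powers of the propagation matrix and the $\log(1/\eta)$ needed by unrestricted local estimators.

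## 1 Introduction

Many scalable graph neural networks separate propagation from learning. SGC [18], gfNN [12] and SIGN [8] multiply the features by graph operators once and then train a model that sees one vertex at a time. NT and Maehara [12] justify this design by the following assumption.

**Assumption 1.** The observed features are a low-frequency signal corrupted by white noise.

They show that $k$ multiplications by the propagation matrix scale the noise variance by the return probability $R(2k)$ of a random walk. If $R(2k)$ decays exponentially, logarithmic depth suffices [12, Corollary 6]. They motivate this hypothesis by the behavior of locally tree-like graphs, including Erdős–Rényi graphs, for small $k$.

At constant mean degree the exponential decay does not persist, because long paths and dead ends trap the walk [13, 17, 11, 9]. But this concerns one particular filter. A filter with signed coefficients can place zeros at the frequencies of the traps, and a filter designed for one vertex only has to cancel the traps near that vertex. *Can a better filter, or a better model on top of it, restore logarithmic depth?* We show that it cannot.

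**The first contribution** is the decay rate of the best filter (Section 3). On almost every infinite Poisson Galton–Watson tree, the smallest noise gain at the root among filters of degree $k$ is $\exp(-\Theta(\sqrt k))$. A Chebyshev filter that ignores the graph is thus optimal up to the constant in the exponent.

**The second contribution** is the method behind the lower bound (Section 4). We show that the spectral measure of a single vertex has mass in many polynomially narrow frequency windows, far more than a polynomial can cancel.

**The third contribution** is the resulting limit on filter-then-classify networks.

**Theorem 2 (Informal, see Theorem 10 and Corollary 11).** *Under Assumption 1, on the giant component of a sparse Erdős–Rényi graph, the depth needed for mean squared error $\eta$ is $\Theta(\log^3(1/\eta))$ with a power of the propagation matrix, $\Theta(\log^2(1/\eta))$ with arbitrary polynomial filters and an arbitrary vertex-wise model, and $\Theta(\log(1/\eta))$ with an unrestricted local estimator.*

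The middle lower bound is the main new result. The other five bounds rest on known ideas, and we prove them so that all three rates refer to the same model.

## 2 Graph Signal Processing on Sparse Random Graphs

Let $\mathcal G$ be a connected, locally finite graph with at least one edge, adjacency matrix $A$ and degrees $d(i)$. Fix a self-loop weight $\gamma\ge0$ and put $m(i)=d(i)+\gamma$. The propagation matrix and Laplacian are
$$P=\operatorname{diag}(m)^{-1}(A+\gamma I),\qquad \mathcal L=I-P.$$
These are $\tilde A_{\rm rw}$ and $\tilde L_{\rm rw}$ in [12]. They are self-adjoint for $\langle x,y\rangle=\sum_i m(i)x(i)y(i)$, whose norm we use throughout. The spectrum of $\mathcal L$ lies in $[0,2]$, and
$$\Delta(x):=\langle x,\mathcal Lx\rangle=\sum_{\text{edges } ij}(x(i)-x(j))^2.$$
We treat one feature channel.

**Assumption 3 (Precise version of Assumption 1; [12, Assumption 4]).** On a finite graph, $X=\bar X+Z$. The signal $\bar X$ lies in the span of the eigenvectors of $\mathcal L$ with eigenvalue at most $\epsilon$. The coordinates of $Z$ in an orthonormal eigenbasis are independent $N(0,\sigma^2)$ variables, with $\sigma>0$.

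Let $e_i=\mathbf 1_{\{i\}}/m(i)$, so that $\langle e_i,x\rangle=x(i)$ and $\|e_i\|\le1$. The *spectral measure* of $i$ is the probability measure given by $\int f\,d\mu_i=m(i)\langle e_i,f(\mathcal L)e_i\rangle$. The noise $(h(\mathcal L)Z)(i)$ left by a filter $h$ has variance $\sigma^2\int h^2d\mu_i/m(i)$. The *noise gains* of $P^k$ and of the best filter of degree at most $k$ are therefore
$$R_i(2k)=\int(1-x)^{2k}d\mu_i(x),\qquad \Lambda_i(k)=\min_{\deg h\le k,\ h(0)=1}\int h^2d\mu_i .$$
The second quantity is the Christoffel function of $\mu_i$ at $0$.

Fix $c>1$. Let $\mathcal G_n$ be the largest component of $G(n,c/n)$. Let $\mathbb T$ be the Galton–Watson tree with root $o$ and Poisson$(c)$ offspring, conditioned to be infinite. We use local convergence [10, Chapter 2]: the average over the vertices of $\mathcal G_n$ of a bounded function of a fixed-radius neighborhood converges in probability to its expectation at the root of $\mathbb T$.

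Positive constants $a,C$ may change from line to line. They depend only on $c$, $\gamma$ and, in Section 5, $\sigma$. Proofs are in Appendix A.

## 3 The Best Filter Has Stretched-Exponential Noise Gain

Very low frequencies carry little mass. Such estimates are known as Lifshitz tails (see [9]). We include a proof for our normalization.

**Lemma 4.** *For $0<\lambda\le1$, we have $\mathbb E\,\mu_o([0,\lambda])\le Ce^{-a/\sqrt\lambda}$ on $\mathbb T$.*

Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$, and set
$$h_{k,\lambda}(x)=\mathrm{Ch}_k\Big(\frac{2+\lambda-2x}{2-\lambda}\Big)\Big/\,\mathrm{Ch}_k\Big(\frac{2+\lambda}{2-\lambda}\Big).$$
This filter equals $1$ at $0$. Its modulus is at most $1$ on $[0,2]$ and at most $2e^{-k\sqrt\lambda}$ on $[\lambda,2]$. Hence
$$\Lambda_o(k)\le\int h_{k,\lambda}^2\,d\mu_o\le\mu_o([0,\lambda])+4e^{-2k\sqrt\lambda}.\tag{1}$$
For $\lambda=1/k$, the right-hand side has expectation at most $Ce^{-a\sqrt k}$. Our main theorem says that knowing the tree does not improve this rate.

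**Theorem 5.** *Almost surely on $\mathbb T$, for all sufficiently large $k$,*
$$e^{-C\sqrt k}\le\Lambda_o(k)\le e^{-a\sqrt k}.$$

The lower bound does not follow from Lifshitz tails or return probabilities. Consider a measure with atoms of mass proportional to $e^{-2^{j/2}}$ at the points $2^{-j}$, $j\ge1$. It gives $[0,\lambda]$ mass $e^{-\Theta(1/\sqrt\lambda)}$. Yet the filter with zeros at the first $k$ atoms has doubly exponentially small gain. We must rule out such sparse spectra at an individual vertex.

## 4 A Typical Vertex Sees Too Many Frequencies to Cancel

Throughout this section $k$ is large, and
$$s=1/k,\qquad \delta=k^{-4},\qquad I_x=[x-\delta,x+\delta].$$

For a vertex set $S$ in a tree, let $\mathcal L_S$ be the compression of $\mathcal L$ to $S$, with the original degrees. Its Green function is $G_S(u,v;z)=\langle e_u,(\mathcal L_S-z)^{-1}e_v\rangle$. A rooted tree is *grounded* if its root has one extra edge, leading to a vertex where all functions are set to zero. In particular, the subtree $T_w$ formed by a non-root vertex $w$ and its descendants is grounded.

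For a grounded tree $F$, let $g_F$ be the diagonal Green function at the root. If $F$ is finite, then $g_F(z)=\sum_j\omega_j/(\lambda_j-z)$, with positive *weights* $\omega_j$ of sum at most $1$.

First, small trees can be tuned very accurately to any low frequency.

**Lemma 6.** *There is $b=b(\gamma)\in(0,1/10]$ with the following property. For every $x\in[s,2b]$ there is a grounded tree $F$ with at most $C\sqrt k$ vertices, each with at most two children, such that $g_F$ has exactly one pole in $[x-k^{-3},x+k^{-3}]$. This pole is within $k^{-7}$ of $x$ and has weight at least $k^{-2}$.*

Put $M=k^2$ and $\tau=\delta/(10M)$. For $x\in[s,b]$ and $1\le i\le M$, let $F_i'$ and $F_i''$ be the trees of Lemma 6 for the frequencies $x+i\tau$ and $x+(i+\frac12)\tau$. Let $F_i(x)$ consist of a root whose two children carry these trees.

If we insert $F_i(x)$ deep in a large tree, the other branches may hide its resonance from the root. The next lemma shows that they cannot do so for many $i$. For a grounded tree $T$ with root $o$, define
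$$\xi_T(x)=\min\{k^2,\ \log(1/\mu_o(I_x))\}.$$
Fix a vertex $v\ne o$ with parent $v^-$. Let $S=T\setminus T_v$ and $\psi(z)=G_S(o,v^-;z)$. Set
$$D_x=\{z:|z-x-\mathrm i\delta/12|\le\delta/24\},\qquad W(x)=\log k+\max_{z\in D_x}\log^+\frac1{|\psi(z)|}.$$

**Lemma 7.** *Let $T_i$ be $T$ with $T_v$ replaced by $F_i(x)$. Then*
$$\frac1M\sum_{i=1}^M\xi_{T_i}(x)\le CW(x).$$

Next, mass in the windows $I_x$ limits every filter.

**Lemma 8.** *There is a probability density $\rho$ on $[s,b]$, with $\rho(x)\le C\sqrt s\,x^{-3/2}$, such that the following holds. For every $C_0$ there is $C_0'$ such that, for large $k$, the bound $\int\rho\,\xi_T\le C_0\sqrt k$ implies*
$$\int h^2d\mu_o\ge e^{-C_0'\sqrt k}\,h(-s)^2\qquad\text{whenever }\deg h\le k.$$

These three lemmas give the lower bound with positive probability. The last lemma makes it almost sure, since one good subtree near the root is enough.

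**Lemma 9.** *Let $w\neq o$ be a vertex of a rooted tree, and let $\nu$ be the spectral measure at the root of the grounded tree $T_w$. Suppose that $\Lambda>0$ and $\int h^2d\nu\ge\Lambda h(-s)^2$ whenever $\deg h\le k$. Then*
$$\Lambda_o(k)\ge\frac{\Lambda}{k^2}\prod_{u\in[o,w]}\frac1{(2m(u))^2},$$
*where $[o,w]$ is the path from $o$ to $w$.*

## 5 Depth-Accuracy Trade-off for Graph Filter Neural Networks

We consider three classes of estimators of $\bar X$, indexed by $j$. In each class the *head* $\varphi_i$ is any measurable function, and it may depend on the vertex $i$ and on the entire graph.

| Class | $j$ | Output $\hat X(i)$ at depth $k$ | Bias term $B_j$ |
|---|---|---|---|
| Power | 3 | $\varphi_i\big((P^kX)(i)\big)$ | $k^2\epsilon^2$ |
| Filter | 2 | $\varphi_i\big(X(i),(PX)(i),\dots,(P^kX)(i)\big)$ | $k^4\epsilon^2$ |
| Local | 1 | $\varphi_i\big(X(u):\operatorname{dist}(u,i)\le k\big)$ | $2k^3\epsilon$ |

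The filter class contains every gfNN built from any number of polynomials in $P$ of degree at most $k$.

The *risk* of an estimator is the supremum of $\mathbb E\|\hat X-\bar X\|^2/\|\mathbf 1\|^2$ over signals that satisfy Assumption 3 and $\|\bar X\|\le\|\mathbf 1\|$. Let $\mathcal R_j(k)$ be the infimum of the risk on $\mathcal G_n$ over estimators of class $j$ and depth at most $k$.

**Theorem 10.** *Fix $\epsilon\in[0,1]$ and $k\ge k_0(c,\gamma,\sigma)$. With probability tending to $1$ as $n\to\infty$,*
$$e^{-Ck^{1/j}}\le\mathcal R_j(k)\le e^{-ak^{1/j}}+B_j\qquad(j=1,2,3).$$
*The upper bounds are attained by linear estimators.*

The lower bounds use only the two signals $\pm t\mathbf 1$. Thus no stronger smoothness assumption avoids them. Solving for $k$ gives the depth.

**Corollary 11.** *Fix a sufficiently small $\eta>0$ and $0\le\epsilon\le\eta/\log^4(1/\eta)$. With probability tending to $1$, the least depth at which class $j$ reaches risk $\eta$ lies between $a\log^j(1/\eta)$ and $C\log^j(1/\eta)$.* ∎

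**Comparison with the gfNN guarantee.** At the depth $O(\log(1/\epsilon))$ of [12, Corollary 6], every estimator in the filter class has risk at least $\exp(-O(\sqrt{\log(1/\epsilon)}))$. This exceeds every fixed positive power of $\epsilon$ as $\epsilon\to0$. A local estimator of logarithmic depth does reach the intended risk $\tilde O(\epsilon)$. The needed information is present in the neighborhood, and filtering discards it.

**Comparison with regular graphs.** On the $d$-regular tree, the average over the sphere of radius $k$ is a polynomial filter of degree $k$. Hence $\Lambda_o(k)\le(d-1)^{-k}$. Being locally tree-like therefore does not determine the rate.

## 6 Discussion

The closest earlier work is by Berthier, Bach and Gaillard [2]. They express the best polynomial gossip iteration through orthogonal polynomials, give rates for graphs of finite spectral dimension, and show that message passing is a polynomial iteration on regular graphs. For Galton–Watson trees, the exponent $1/3$ of the return probability is the subject of [13, 17, 11, 9], and we claim no novelty for it. We know of no earlier stretched-exponential lower bound that covers all filters on these trees.

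Among results on graph networks, Chen, Schmidt-Hieber, Donnat and Klopp [4] compare the variance of matrix powers with that of ball averages on specific local structures. Vinas and Amini [16] analyze powers of the adjacency matrix when the mean degree is at least logarithmic. Chen, Chen and Bruna [5] separate filter-then-MLP models from message-passing networks in expressive power. Our separation is statistical, and it holds under the assumption introduced to justify those models.

Several tools have precedents. The proof of Lemma 4 uses the anchored-expansion count of Chen and Peres [3]. The greedy construction in Lemma 6 is in the spirit of Shearer [14]. Lemma 7 is a discrete substitute for spectral averaging [15], which requires a continuously distributed perturbation.

Our results have three limitations. The constants in the exponents do not match. We let $n\to\infty$ at fixed depth and fixed mean degree. Finally, the filter lower bound concerns polynomials in $P$ for one fixed $\gamma$. It does not cover other operators, or networks that apply a nonlinearity before or between propagation steps. Our local estimator uses non-backtracking propagation on the 2-core, which shows that changing the operator can achieve what no choice of filter coefficients can.

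## A Proofs

The function $f=G_S(\cdot,v;z)$ is the unique square-summable solution on $S$ of
$$(d(u)-zm(u))f(u)-\sum_{u'\in S,\ u'\sim u}f(u')=\mathbf 1_{u=v}.\tag{2}$$
It satisfies $|G_S(u,v;z)|\le1/\operatorname{Im}z$ for $\operatorname{Im}z>0$. Suppose that $S$ is connected and contains the root $o$. Let $g_u$ be the diagonal Green function at $u$ of the set formed by $u$ and its descendants in $S$. Equation (2) gives the usual tree identities
$$\frac1{g_u}=d(u)-zm(u)-\sum_{w\in S\text{ child of }u}g_w,\qquad G_S(o,v)=\prod_{u\in[o,v]}g_u.\tag{3}$$

### Proof of Lemma 4

Let $q>0$ be small. Call a vertex *trapped* if it lies in a finite connected set $U$ whose edge boundary satisfies $|\partial U|\le q|U|$. In an infinite tree, such a set has $|U|\ge1/q$.

In the unconditioned tree, the expected number of connected sets $U\ni o$ with $|U|=j$ and $|\partial U|=l$ is
$$\frac{(cj)^{j-1}}{j!}\,e^{-cj}\,\frac{(cj)^l}{l!}.$$
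The sum over $l\le qj$ is at most $(ce^{1-c}q^{-q}e^{cq})^j$. Since $ce^{1-c}<1$, the root of $\mathbb T$ is trapped with probability at most $Ce^{-a/q}$.

A finite connected set in a tree has $m(U)\le(2+\gamma)|U|+|\partial U|$. Hence every finite set of untrapped vertices has $|\partial U|\ge\iota\,m(U)$, where $\iota=q/(3+\gamma)$. If $f$ vanishes on trapped vertices, applying this to the level sets of $f^2$ gives
$$\iota\|f\|^2\le\sum_{\text{edges }ij}|f(i)^2-f(j)^2|\le\sqrt{2\Delta(f)}\,\|f\|.$$
Let $\Pi$ be the spectral projection of $\mathcal L$ on $[0,\iota^2/4]$, and let $\chi$ be multiplication by the indicator of the trapped set. The last inequality shows that $B=\chi\Pi$ is injective on the range of $\Pi$.

The tree $\mathbb T$ is unimodular. Therefore the expected diagonal entry at the root is a trace, denoted $\operatorname{Tr}$, on bounded equivariant operators [1, Section 5]. In particular,
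$$\operatorname{Tr}\big(I-(I-B^*B)^N\big)=\operatorname{Tr}\big(I-(I-BB^*)^N\big)\le\operatorname{Tr}\chi.$$
As $N\to\infty$, the left side increases to $\operatorname{Tr}\Pi$. Thus $\mathbb E\mu_o([0,\iota^2/4])\le Ce^{-a/q}$. This proves the lemma for small $\lambda$, and enlarging $C$ covers the rest. ∎

### Proof of Lemma 6

Write $z=2(1-\cos\theta)/(2+\gamma)$, and let $\theta_0$ correspond to $z=x$. Then $k^{-1/2}\le\theta_0\le C\sqrt b$, so we may assume that $\theta_0$ is small. We work in the range $|\theta-\theta_0|\le\theta_0^3$.

Define the *phase* $\phi_F\in\mathbb R/\pi\mathbb Z$ by
$$g_F=\cos\theta+\sin\theta\tan\phi_F=\frac{\cos(\phi_F-\theta)}{\cos\phi_F}.$$
If the root has $l$ children with phases $\phi^{(1)},\dots,\phi^{(l)}$, the recursion (3) becomes
$$\phi_F=\theta+\arctan\Big(\sum_{p=1}^l\tan\phi^{(p)}+(l-1)\kappa\Big),\qquad\kappa=-\frac\gamma{2+\gamma}\tan\frac\theta2.$$
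In particular, a path with $j$ vertices has phase $j\theta-\arctan\kappa$.

*One stage.* Choose $j\le C/\theta_0$ so that, at $\theta_0$, this phase falls short of $\pi/2$ by an amount in $[\theta_0^{1/4},\theta_0^{1/4}+\theta_0]$. Set
$$\beta(\theta)=\kappa+\tan(j\theta-\arctan\kappa),\qquad f_\theta(\phi)=\arctan(\tan\phi+\beta(\theta)).$$
Then $\beta\asymp\theta_0^{-1/4}$ and $|\beta'|\le C\beta^2/\theta_0$. For $|\phi|\le1$ we have $\partial_\phi f_\theta\asymp\theta_0^{1/2}$. So, for small $b$,
$$\theta_0\le\partial_\phi f_\theta\le\theta_0^{1/3},\qquad|\partial_\theta f_\theta|\le C/\theta_0.\tag{4}$$
A *stage with parameter $r$* joins the current tree and the $j$-vertex path under a new vertex, and then adds a chain of $r-1$ vertices above it. It changes the phase by $\phi\mapsto r\theta+f_\theta(\phi)$.

*Choosing the stages.* By (4), the interval $f_{\theta_0}([-\frac12,\frac12])$ has length at least $\theta_0$. Its translates by $r\theta_0$, $1\le r\le\lceil\pi/\theta_0\rceil$, therefore cover $\mathbb R/\pi\mathbb Z$. Let $t=\lceil24\log k/\log(1/\theta_0)\rceil$ and $\phi_t^*=\pi/2$. Going backwards, choose $r_i$ in this range and $\phi_{i-1}^*\in[-\frac12,\frac12]$ with
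$$r_i\theta_0+f_{\theta_0}(\phi_{i-1}^*)\equiv\phi_i^*\pmod\pi.$$
Start from one vertex and apply the stages $r_1,\dots,r_t$ to obtain $F$. It has at most $Ct/\theta_0\le C\sqrt k$ vertices, because $\theta\log(1/\theta)$ increases for small $\theta$.

Let $\phi_i(\theta)$ be the phase after $i$ stages. We have $0\le\phi_0\le2\theta$. Induction with (4) gives
$$|\phi_i(\theta)-\phi_i^*|\le\theta_0^{i/3}+C|\theta-\theta_0|/\theta_0,\qquad|\phi_i'(\theta)|\le C/\theta_0.$$
These bounds keep $\phi_i$ in $[-1,1]$ for $1\le i<t$, as the induction requires.

*The pole.* Since $\theta_0^{t/3}\le k^{-8}$, we have $|\phi_t-\pi/2|\le\theta_0/4$. The denominator of $1/g_F=\cos\phi_t/\cos(\phi_t-\theta)$ is thus at least $\theta_0/2$. As $dz/d\theta\asymp\theta_0$, our range of $\theta$ covers $|z-x|\le k^{-3}$. On this interval $1/g_F$ is smooth, and
$$|1/g_F(x)|\le2k^{-8}/\theta_0\le k^{-7},\qquad1\le-\frac d{dz}\frac1{g_F}\le C\theta_0^{-3}\le k^2.$$
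The lower bound on the derivative is the Cauchy–Schwarz inequality $g_F^2\le g_F'$. Hence $1/g_F$ has exactly one zero in the interval, within $k^{-7}$ of $x$. Its weight as a pole of $g_F$ is $1/|(1/g_F)'|\ge k^{-2}$. ∎

### Proof of Lemma 7

Write $W=W(x)$ and $\Gamma_i=g_{F_i'}+g_{F_i''}$. By Lemma 6, on the disc $|z-x|\le\delta$,
$$\Gamma_i(z)=\frac{\omega_i'}{\lambda_i'-z}+\frac{\omega_i''}{\lambda_i''-z}+\big(\text{an analytic function bounded by }4k^3\big),\tag{5}$$
with $\omega_i',\omega_i''\in[k^{-2},1]$. The intervals $J_i=[\lambda_i',\lambda_i'']$ lie in $[x,x+\delta/8]$ and have length at least $\tau/3$. They satisfy $\operatorname{dist}(J_i,J_l)\ge|i-l|\tau/3$.

Let $N=\lceil C_1W\rceil$, where $C_1$ is a large constant. Given an integer $r$ with $N\le r\le M$, put $\zeta=(r/(2M))^{10N}$. Call $i$ *hidden* if $\mu_o(I_x)\le\zeta^8$ in $T_i$.

**Claim.** Fewer than $r$ indices are hidden.

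The claim implies the lemma. For $r\ge N$, it bounds the $r$-th largest value of $\xi_{T_i}(x)$ by $80N\log(2M/r)$. The remaining values, fewer than $N$ in number, are at most $k^2=M$. Since $\sum_{r\le M}\log(2M/r)\le2M$, the average is at most $161N$.

Suppose that the claim fails, and fix two distinct hidden indices $p,q$. We construct an analytic function that nearly vanishes in every hidden $J_i$ but is not small everywhere. Write $O^*(y)$ for a quantity of modulus at most $k^Cy$, with $C$ independent of $C_1$. Since $W\ge\log k$, we may assume that $\zeta^3\le\delta/24$.

*Step 1: an identity shared by all the trees.* Let $u_i=G_{T_i}(o,v)$, and let $y_i$ be the sum of $G_{T_i}(o,w)$ over the two children $w$ of $v$. By (3), $y_i=\Gamma_iu_i$. On $S$, we have $G_{T_i}(\cdot,o)=G_S(\cdot,o)+u_iG_S(\cdot,v^-)$. So (2) at $v$ reads
$$\alpha u_i-y_i=\psi,\qquad\alpha=3-z(3+\gamma)-G_S(v^-,v^-).$$
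Neither $\alpha$ nor $\psi$ depends on $i$. Put $V=u_p-u_q$, $Y=y_p-y_q=\alpha V$ and $H=\psi V^2$. Then, in the upper half-plane,
$$H=(u_iY-y_iV)V\quad\text{for every }i,\qquad H=\frac{\psi^3(\Gamma_p-\Gamma_q)^2}{(\alpha-\Gamma_p)^2(\alpha-\Gamma_q)^2}.\tag{6}$$

*Step 2: $H$ is not small everywhere.* By (5), the function
$$Q(z)=(\Gamma_p-\Gamma_q)(z)\,(z-\lambda_p')(z-\lambda_p'')(z-\lambda_q')(z-\lambda_q'')$$
is analytic and bounded by $1$ on $|z-x|\le\delta$. Also $|Q(\lambda_p')|\ge k^{-2}(\tau/3)^3$. Apply Hadamard's three-circles theorem with center $x+\mathrm i\delta/12$ and radii $\delta/24$, $\delta/4$, $\delta/2$. It gives $z_0\in D_x$ with
$$|(\Gamma_p-\Gamma_q)(z_0)|\ge|Q(z_0)|\ge k^{-C}.$$
Since $|\alpha-\Gamma_i|\le C/\delta$ on $D_x$, the second formula in (6) yields
$$|H(z_0)|\ge e^{-CW}.\tag{7}$$

*Step 3: analytic approximations.* Define $\hat u_i,\hat y_i$ by deleting the contribution of $I_x$ from the spectral integrals for $u_i,y_i$. On $|z-x|\le\delta/2$ these functions are analytic, and they are real on the real axis. They and their derivatives are $O^*(1)$ there. For hidden $i$, Cauchy–Schwarz gives
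$$|u_i-\hat u_i|,\ |y_i-\hat y_i|\le2\zeta^4/\operatorname{Im}z.$$
Set $\hat V=\hat u_p-\hat u_q$, $\hat Y=\hat y_p-\hat y_q$ and $\hat H=(\hat u_p\hat Y-\hat y_p\hat V)\hat V$. On the part of this disc where $\operatorname{Im}z\ge\zeta^3$, the functions $V,Y,H$, and $u_i,y_i$ for hidden $i$, differ from their hatted versions by $O^*(\zeta)$. In particular, they are all $O^*(1)$ there.

*Step 4: each hidden $J_i$ contains a point $t$ with $\hat H(t)=O^*(\zeta)$.* This is clear if $|\hat V|\le\zeta$ somewhere on $J_i$. Otherwise $\hat Y/\hat V$ is real, continuous and $O^*(1/\zeta)$ on $J_i$. Inside $J_i$, the function $\Gamma_i$ runs continuously from $-\infty$ to $+\infty$. So there is an interior point $t$ with
$$\hat Y(t)=\Gamma_i(t)\hat V(t),\qquad\Gamma_i(t)=O^*(1/\zeta).$$
The farther endpoint of $J_i$ contributes at most $6/\tau$ to (5), and the nearer one has weight at least $k^{-2}$. Hence $t$ is at distance at least $k^{-C}\zeta$ from every pole of $\Gamma_i$. For $z=t+\mathrm i\zeta^3$, it follows that $\Gamma_i(z)-\Gamma_i(t)=O^*(\zeta)$. The first formula in (6), with this index $i$, now gives
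$$\begin{aligned}\hat H(t)&=H(z)+O^*(\zeta)\\&=\big(u_i(z)\hat Y(t)-y_i(z)\hat V(t)\big)\hat V(t)+O^*(\zeta)\\&=u_i(z)\hat V(t)^2\big(\Gamma_i(t)-\Gamma_i(z)\big)+O^*(\zeta)=O^*(\zeta).\end{aligned}$$

*Step 5: interpolation.* Choose $N$ hidden indices with consecutive gaps at least $\lfloor r/N\rfloor\ge r/(2N)$. The corresponding points $t_1<\dots<t_N$ from Step 4 satisfy
$$|t_j-t_l|\ge|j-l|\,\frac{\delta r}{60NM},\qquad|z_0-t_j|\le\delta/4.$$
The moduli at $z_0$ of their Lagrange basis polynomials therefore sum to at most
$$\sum_{j=1}^N\frac{(60NM/r)^{N-1}}{(j-1)!\,(N-j)!}\le(120eM/r)^N\le(2M/r)^{9N}.$$
So the polynomial interpolating $\hat H$ at these points is $O^*(2^{-N})$ at $z_0$.

On the circle $|z-x|=\delta/2$ we have $|z-t_j|\ge3\delta/8$. Hermite's contour formula thus bounds the interpolation error at $z_0$ by $O^*((2/3)^N)$. Consequently $H(z_0)=O^*((2/3)^N)$. Since $W\ge\log k$, this contradicts (7) when $C_1$ is large. ∎

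### Proof of Lemma 8

Let $u\in[s,2s]$ and $w\in[b/2,b]$. Let $\mathfrak g$ be the potential-theoretic Green function of the complement of $[u,w]$, with pole at infinity. Then
$$\mathfrak g(-s)=\operatorname{arcosh}\Big(1+\frac{2(u+s)}{w-u}\Big)\le C\sqrt s.$$
For $\deg h\le k$, the function $\log|h|-k\mathfrak g$ is subharmonic off $[u,w]$, including at infinity. Integrating against harmonic measure from $-s$ gives
$$\log|h(-s)|\le C\sqrt k+\int_u^w\log|h(x)|\,\frac{\sqrt{(u+s)(w+s)}}{\pi(x+s)\sqrt{(x-u)(w-x)}}\,dx.$$
Average over uniform $u$ and $w$. The factors $(x-u)^{-1/2}\mathbf 1_{x>u}$ and $(w-x)^{-1/2}\mathbf 1_{x<w}$ average to at most $Cx^{-1/2}$ and $C$. We obtain a probability density $\rho\le C\sqrt s\,x^{-3/2}$ on $[s,b]$ with
$$\log|h(-s)|\le C\sqrt k+\int\rho\log|h|.\tag{8}$$

To prove the lemma, normalize $h(-s)=1$ and write $h(x)=\prod_{j=1}^k(1-\beta_j(x+s))$ with $\beta_j\in\mathbb C$. Projecting each $\beta_j$ onto the segment $[1/(2+s),1/s]$ does not increase $|h|$ anywhere on $[0,2]$. We may therefore assume that $h$ has $k$ zeros in $[0,2]$. Then $|h|\le(2k)^k$ there.

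Let $E$ be the set of $x\in[s,b]$ that lie within $3k\delta$ of a zero of $h$ or have $\xi_T(x)=k^2$. Since $\rho\le Ck$, for large $k$ we have
$$\rho(E)\le Ck^3\delta+C_0k^{-3/2}\le C/k.$$
For $x\notin E$, we have $|h|\ge|h(x)|/2$ on $I_x$. Hence $h(x)^2\le4e^{\xi_T(x)}\int h^2d\mu_o$. Substitution in (8) gives
$$0\le C\sqrt k+C\log(2k)+\tfrac12C_0\sqrt k+\tfrac12(1-\rho(E))\log\int h^2d\mu_o,$$
which proves the lemma. ∎

### Proof of Lemma 9

By hypothesis, the functional $h(\mathcal L_{T_w})e_w\mapsto h(-s)$, for $\deg h\le k$, is well defined and has norm at most $\sqrt{m(w)/\Lambda}$. Let $f$ be its Riesz representer. Put $f_j=(I-\mathcal L_{T_w})^jf$, extended by zero outside $T_w$. Then $f_j(w)=(1+s)^j$ for $j\le k$.

Let $v$ be the parent of $w$, and let $y=(\mathcal L+s)^{-1}e_v$. For $j<k$,
$$Pf_j=f_{j+1}+(1+s)^je_v,\qquad Py=(1+s)y-e_v.$$
By induction, $P^j(f+y)=f_j+(1+s)^jy$ for $j\le k$. Evaluating at $o$ gives
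$$h(-s)\,y(o)=\langle h(\mathcal L)e_o,\ f+y\rangle\qquad(\deg h\le k).$$
The term of the Neumann series that corresponds to the direct path gives $y(o)\ge\prod_{u\in[o,v]}(2m(u))^{-1}$. Also $\Lambda\le1$ and $\|y\|\le k$, so $\|f+y\|\le2k\,m(w)/\sqrt\Lambda$. By Cauchy–Schwarz,
$$\int h^2d\mu_o\ge h(-s)^2\,\frac\Lambda{k^2}\prod_{u\in[o,w]}(2m(u))^{-2}.$$
Finally, write a filter with $h(0)=1$ as $\prod_j(1-\beta_jx)$. Projecting each $\beta_j$ onto $[0,\infty)$ does not increase $|h|$ on $[0,2]$, and it makes $h(-s)\ge1$. ∎

### Proof of Theorem 5

The upper bound follows from (1) with $\lambda=1/k$, Lemma 4, Markov's inequality and the Borel–Cantelli lemma. For the lower bound, first let $T$ be an unconditioned, grounded Poisson$(c)$ Galton–Watson tree.

*Step 1: every small tree occurs.* Let $\ell=\lceil C\sqrt k\rceil$ bound the sizes of all the trees $F_i(x)$. There are at most $4^\ell$ ordered rooted trees $F$ with at most $\ell$ vertices and at most two children per vertex. Each has Galton–Watson probability $\pi_F\ge e^{-C\ell}$. Choose a depth $D\le C\sqrt k$ such that $c^D\pi_F\ge2^\ell$ for all of them.

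Let $N_F$ count the vertices $v$ at depth $D$ with $T_v=F$. Let $\mathcal A$ be the event that $N_F\ge c^D\pi_F/4$ for all these $F$. By the Paley–Zygmund inequality, generation $D$ has at least $c^D/2$ vertices with probability bounded below. Given this, Chernoff's bound shows that $\mathcal A$ fails with probability at most $4^\ell\exp(-2^\ell/16)$. Thus $\mathbb P(\mathcal A)\ge2q_0$ for a constant $q_0>0$ and all large $k$.

*Step 2: planting.* Let $\hat T$ consist of a path $o=v_0,\dots,v_D=v$, where each $v_j$ with $j<D$ has an independent Poisson$(c)$ number of further children, each carrying an independent Galton–Watson tree. Define $\psi$, $W(x)$ and $\hat T_i$ from $(\hat T,v)$ as in Lemma 7. The many-to-one formula [6, Chapter 12] gives, for $F=F_i(x)$,
$$\mathbb E[\mathbf 1_{\mathcal A}\,\xi_T(x)]\le\frac{4\,\mathbb E[N_F\,\xi_T(x)]}{c^D\pi_F}=4\,\mathbb E\,\xi_{\hat T_i}(x).$$
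The left side does not depend on $i$. Averaging over $i$ and applying Lemma 7, we obtain
$$\mathbb E[\mathbf 1_{\mathcal A}\,\xi_T(x)]\le C\,\mathbb E\,W(x).\tag{9}$$

*Step 3: averaging over frequencies.* By (3), $\psi$ is a product of $D$ diagonal Green functions. It therefore has no zeros in the upper half-plane. For $0<y\le2$, the factor at $v_j$, with spectral measure $\nu_j$, satisfies
$$|g_{v_j}(\mathrm iy)|\ge\frac{\operatorname{Re}g_{v_j}(\mathrm iy)+\operatorname{Im}g_{v_j}(\mathrm iy)}{\sqrt2}=\frac1{\sqrt2\,m(v_j)}\int\frac{t+y}{t^2+y^2}\,d\nu_j(t)\ge\frac1{6m(v_j)}.$$
The function $U(z)=\log\big(48/(\delta|\psi(z)|)\big)$ is nonnegative and harmonic on $\operatorname{Im}z>\delta/48$. Harnack's inequality gives $W(x)\le\log k+5U(x+\mathrm i\delta/12)$.

A nonnegative harmonic function dominates the Poisson integral of its boundary values. So, for $0<y\le1$,
$$\int_0^yU(x+\mathrm i\delta/12)\,dx\le2\pi y\,U\big(\mathrm i(y+\delta/12)\big)\le2\pi y\Big(\log\frac{48}\delta+\sum_{j<D}\log(6m(v_j))\Big).$$
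The last bracket has expectation at most $C\sqrt k$. Summing over dyadic intervals with $\rho(x)\le C\sqrt s\,x^{-3/2}$ gives $\mathbb E\int\rho W\le C\sqrt k$.

By (9) and Markov's inequality, there is a constant $C_0$ such that $\int\rho\,\xi_T\le C_0\sqrt k$ with probability at least $q_0$. Call such a tree *$k$-good*.

*Step 4: the almost sure bound.* Now take an unconditioned tree whose root is not grounded, and let $r=\lfloor k^{1/4}\rfloor$. The probability that generation $r$ has at least $k$ vertices but none carries a $k$-good subtree is at most $(1-q_0)^k$. This is summable in $k$.

By the Kesten–Stigum theorem [6, Chapter 12], almost surely on survival the size of generation $j$, divided by $c^j$, has a positive finite limit. So for all large $k$, generation $r$ has at least $k$ vertices, and $m(u)\le c^{2r}$ at all depths up to $r$. By Borel–Cantelli, for all large $k$ some $w$ at depth $r$ has a $k$-good subtree. Lemmas 8 and 9 then give
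$$\Lambda_o(k)\ge e^{-C\sqrt k}\,k^{-2}\,(2c^{2r})^{-2(r+1)}\ge e^{-C'\sqrt k}.\qquad∎$$

### Proof of Theorem 10

*Lower bounds.* In each class, the head at $i$ observes $\langle f,X\rangle$ for $f$ in a subspace $\mathcal K_i$. This subspace is spanned by $P^ke_i$, by $e_i,\dots,P^ke_i$, or by the $e_u$ with $\operatorname{dist}(u,i)\le k$. If $\bar X=t\mathbf 1$, this Gaussian observation has a sufficient statistic with law $N(t,\sigma^2v_i)$, where
$$v_i=\min\{\|f\|^2:f\in\mathcal K_i,\ \langle f,\mathbf 1\rangle=1\}.$$
For $j=3,2,1$ respectively, $v_i$ equals
$$\frac{R_i(2k)}{m(i)},\qquad\frac{\Lambda_i(k)}{m(i)},\qquad\Big(\sum_{\operatorname{dist}(u,i)\le k}m(u)\Big)^{-1}.$$
Each is nonincreasing in $k$ and is determined by the ball of radius $k+1$.

Almost surely on $\mathbb T$, we have $v_o\ge e^{-Ck^{1/j}}$ for all large $k$. For $j=1$ this follows from Kesten–Stigum, and for $j=2$ from Theorem 5. For $j=3$, combine Theorem 5 with (1) at degree $K$ and $\lambda=C_2/K$, where $C_2$ is a large constant. This gives $\mu_o([0,C_2/K])\ge\frac12e^{-C\sqrt K}$. Taking $K=\lceil k^{2/3}\rceil$ yields
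$$R_o(2k)\ge\tfrac12(1-C_2/K)^{2k}e^{-C\sqrt K}\ge e^{-C'k^{1/3}}.$$

Fix a large $k$. With probability tending to $1$, at least half the vertices of $\mathcal G_n$ have $v_i\ge e^{-Ck^{1/j}}$, and $\|\mathbf 1\|^2\le C|\mathcal G_n|$. Let $t^2=\min(1,\sigma^2)e^{-Ck^{1/j}}$, and choose $\bar X=\pm t\mathbf 1$ with a fair sign. At each of those vertices, every head fails to identify the sign with probability at least $\mathbb P(N(0,1)>1)>1/7$. Its mean squared error is then at least $t^2/7$. The risk is therefore at least $at^2$.

*Upper bounds for powers and filters.* The estimator $h(\mathcal L)X$ has risk at most
$$\max_{0\le x\le\epsilon}|1-h(x)|^2+\frac{\sigma^2}{|\mathcal G_n|}\sum_i\int h^2d\mu_i.$$
The second term converges in probability to $\sigma^2\,\mathbb E\int h^2d\mu_o$.

For $h=h_{k,1/k}$, this limit is at most $Ce^{-a\sqrt k}$. Markov's polynomial inequality gives $|h'|\le k^2$ on $[0,2]$, so the first term is at most $k^4\epsilon^2$.

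For $h=(1-x)^k$, the first term is at most $k^2\epsilon^2$. Since $P^{2k-1}(o,o)\ge0$,
$$R_o(2k)\le\int|1-x|^{2k-1}d\mu_o\le2\int_{[0,1]}(1-x)^{2k-1}d\mu_o\le2\mu_o([0,\lambda])+2e^{-k\lambda}.$$
Take $\lambda=k^{-2/3}$ and apply Lemma 4.

*Upper bound for local estimators.* Deleting the edges of the 2-core splits $\mathcal G_n$ into trees, which we call *bushes*. Each contains one core vertex. If the bush of $i$ has total $m$-weight greater than $k$, set $\hat X(i)=X(i)$.

Otherwise, run a $k$-step walk from $i$. The walk goes directly to the core, takes a uniform core edge, and continues as a non-backtracking walk in the core. Let $Q(i,\cdot)$ be the law of its endpoint, and set $\hat X(i)=\sum_uQ(i,u)X(u)$.

For the bias, start mass $m(i)$ at each vertex of the second kind. Each bush edge is crossed by mass at most $k$, and each directed core edge is the first core edge for mass at most $k$. The non-backtracking transition matrix on directed core edges is doubly stochastic. So every edge carries total mass at most $2k^2$ over all steps. Cauchy–Schwarz along the walk gives
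$$\|\mathbb E\hat X-\bar X\|^2\le2k^3\Delta(\bar X)\le2k^3\epsilon\|\bar X\|^2.$$

For the variance, a vertex in a heavy bush contributes $\sigma^2$ to $\mathbb E\|\hat X-\mathbb E\hat X\|^2$. Any other vertex contributes at most $\sigma^2k\sum_uQ(i,u)^2$.

Local convergence holds jointly with the core, where the core of $\mathbb T$ is the union of its doubly infinite paths. Indeed, a core vertex whose $R$-ball is a tree starts two edge-disjoint paths of length $R$. The proportion of core vertices converges to the probability that $o$ lies on a doubly infinite path [7]. So core membership agrees with this local property except on a proportion of vertices that vanishes as $n\to\infty$ and then $R\to\infty$.

It remains to compute on $\mathbb T$. The vertices with infinitely many descendants form a Galton–Watson tree with offspring number $N^*\ge1$, not identically $1$. Each of them also carries an independent Poisson number of subcritical Poisson trees [6, Section 5.7].

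The bush of $o$ consists of the initial segment of this backbone, up to its first branching vertex, together with the attached finite trees. The segment has geometric length, so the weight of the bush has an exponential tail. The walk from $o$ chooses a uniform backbone child at every step, so
$$\mathbb E\sum_uQ(o,u)^2=\big(\mathbb E[1/N^*]\big)^k\le e^{-ak}.$$
The limiting variance term is thus at most $Ce^{-ak}$. In all three cases, the constant prefactor is absorbed by decreasing $a$ and taking $k\ge k_0$. ∎
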